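\documentclass{elsarticle}
\usepackage{amssymb,amsmath}

\newcommand{\var}[1]{\mathrm{var}\left(#1\right)}
\newcommand{\E}[1]{\mathrm{E}\left[#1\right]}
\newcommand{\Prob}[1]{\mathbb{P}\left[#1\right]}
\newcommand{\of}{\overline{f}}
\newcommand{\og}{\overline{g}}

\begin{document}

\begin{frontmatter}

\title{A short solution of a discrete-time on/off queuing system with batched arrivals}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
This paper gives a short proof of Clegg's formulae for a discrete-time queue
with unit service and a single on/off source. Off periods are geometric, on
periods are iid, every on slot brings an iid non-empty batch, and the
utilisation is below one. The equilibrium distribution is written down as a
random sum and checked against one step of the chain. Its mean gives the
expected queue length and delay without matrices, transforms or derivatives.
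Only first moments are assumed finite, so these expectations may be infinite.
The generating function and the recursion for the queue length probabilities
are also recovered.
\end{abstract}

\end{frontmatter}

\section{Introduction}

This paper gives an elementary solution of a queuing system studied by Clegg
\cite{clegg}. Time is divided into slots and the system obeys three rules.
\begin{itemize}
\item Each {\em off\/} slot is followed by a run of {\em on\/} slots, possibly
empty, and then by another {\em off\/} slot. The run has length $i \geq 0$ with
probability $f_i$.
\item An {\em off\/} slot brings no work. An {\em on\/} slot brings a batch of
$i \geq 1$ units with probability $g_i$. All run lengths and batch sizes are
independent.
\item One unit is served in every slot in which work is waiting or arrives.
\end{itemize}

Write $\of, \og$ for the means of the two distributions and $\var{f}, \var{g}$
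for their variances. It is assumed throughout that $0 < f_0 < 1$, that both
means are finite and that the utilisation $\rho = \og\of/(1+\of)$ is less than
one. The main result of \cite{clegg} is that the equilibrium queue length $Q$
satisfies
\begin{equation}
\E{Q} = \frac{\og(\og-1)\var{f} + \of(1+\of)\var{g}}
{2(1+\of)(1+\of-\of\og)}.
\label{eqn:main}
\end{equation}
That paper also finds the expected delay, the generating function of $Q$ and a
recursion for $\Prob{Q=k}$. All four results are proved here, together with the
existence and uniqueness of the equilibrium. Run lengths and batch sizes may be
unbounded, and \eqref{eqn:main} holds in $[0,\infty]$ with the convention
$0 \cdot \infty = 0$.

Section \ref{sec:model} sets up the Markov chain and discusses earlier methods.
Section \ref{sec:solve} contains the proof. Section \ref{sec:test} checks the
formulae on an example.

\subsection*{Acknowledgements}

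Two classical ideas suggested the form of the solution. One is the reading of
the Pollaczek--Khinchin formula as a geometric sum, associated with Bene\v{s}
\cite{benes}. The other is the decomposition of a queue with interruptions into
independent parts, as in Fuhrmann and Cooper \cite{fuhrmann}. Neither is used as
a quoted result.

\section{The queuing model}
\label{sec:model}

Let $X_t$ be zero if slot $t$ is {\em off\/} and otherwise the number of slots
left in the current run, slot $t$ included. This is called the phase. Let $Y_t$
be the work arriving in slot $t$ and $Q_t$ the queue at its start, so that
$Q_{t+1} = [Q_t + Y_t - 1]^+$, where $[x]^+ = \max(x,0)$. Since batches are
non-empty, the Markov chain $(Q_t,X_t)$ has just two kinds of move. For
$k,i \geq 0$ they are
\begin{equation}
\begin{aligned}
(k,i+1) &\to (k+y-1,\,i) && \text{with probability } g_y, \\
(k,0) &\to ([k-1]^+,\,i) && \text{with probability } f_i.
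\end{aligned}
\label{eqn:moves}
\end{equation}
An equilibrium means a stationary distribution of this chain.

\subsection{Related work}

Clegg \cite{clegg} starts from a quoted matrix equation for the generating
functions and inverts the matrix by the Sherman--Morrison formula. One
application of L'H\^{o}pital's rule fixes an unknown boundary constant. A
second, with two second derivatives, gives the mean. The limits are justified
for bounded runs and batches, and the unbounded case is discussed in remarks.

Mean delay formulae for on/off sources are older, and are known for
superpositions of sources. See Dupuis and Hajek \cite{dupuis}, whose model
includes earlier ones of Viterbi and Neuts. Takine \cite[Section 3.1]{takine}
gives a recent account for finitely many phases. It uses a stability theorem
for chains of M/G/1 type and derivatives of a Perron--Frobenius eigenvalue and
eigenvector.

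Transforms can be avoided by setting the mean drift of a quadratic function to
zero, as Grosof, Hong and Harchol-Balter \cite{grosof} do for modulated queues
in continuous time. That method first needs an equilibrium in which the
quadratic function has finite mean. In the present system $\E{Q^2}$ can be
infinite while \eqref{eqn:main} is finite, so a further limiting argument would
be needed.

Closest to the present proof are the decomposition results of \cite{fuhrmann}
and their analogues for storage processes with up and down periods
\cite{kella,boxma}. They suggest watching the queue only in {\em off\/} slots.
One would then prove that this embedded chain is stable, solve it by the
Pollaczek--Khinchin formula, and convert the answer to a time average by renewal
theory.

Here those three steps are replaced by two short identities, \eqref{eqn:cross}
and \eqref{eqn:balance}, which verify an explicit joint distribution. Existence
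then needs no separate proof and there is no unknown constant. The mean is a sum
of non-negative terms, so its finiteness need not be known beforehand.

\subsection{Basic properties of the chain}
\label{sec:basic}

Because $f_0 > 0$, the state $(0,0)$ can be reached from every state: finish the
current run and stay {\em off\/} until the queue empties. The only outside
results needed on Markov chains are the following textbook facts (see, for
example, \cite[Section 1.7]{norris}). A countable chain with a state which can
be reached from all states has at most one stationary distribution. If it has
one, the cycles between visits to that state are iid with finite mean length.
The expected sum of a non-negative function over a cycle is then its stationary
mean times that mean length.

Let $S_j$ be the growth of the queue over $j$ {\em on\/} slots. Thus $S_0=0$ and
the steps of $S_j$ are iid, equal to $y-1 \geq 0$ with probability $g_y$ and of
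mean $d = \og - 1$. Let $F$ and $J$ be independent of these steps, with
\begin{equation*}
\Prob{F=j} = f_j, \qquad
\Prob{J=j} = \pi_j = \frac{1}{1+\of}\sum_{i \geq j} f_i \qquad (j \geq 0).
\end{equation*}
The $\pi_j$ sum to one because $\sum_i (i+1)f_i = 1+\of$. The growth over a
whole run is $A = S_F$. Its mean $a = d\of$ satisfies
\begin{equation}
1-a = 1+\of-\of\og = (1-\rho)/\pi_0 > 0.
\label{eqn:a}
\end{equation}

\subsection{Notation}

The symbols which recur below are as follows.
\begin{itemize}
\item $Q, X$ --- the queue length and phase in equilibrium.
\item $F, J$ --- variables with distributions $f_j$ and $\pi_j$, where
$\pi_0 = 1/(1+\of)$.
\item $S_j$ --- the growth over $j$ {\em on\/} slots, with mean $jd$.
\item $A$ --- the growth over a whole run, with mean $a<1$.
\item $\delta_k$ --- one if $k=0$ and zero otherwise.
\end{itemize}

\section{Solving the model}
\label{sec:solve}

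The first step is to construct the queue left behind by an {\em off\/} slot.
Since $\sum_{l \geq 0}\Prob{A>l} = a < 1$, there is a random trial which returns
the number $l \geq 0$ with probability $\Prob{A>l}$ and returns ``stop'' with
probability $1-a$. Repeat this trial, independently of everything else, until
the first stop. Let $M$ be the sum of the numbers returned. Conditioning on the
first trial gives
\begin{equation}
\Prob{M=k} = (1-a)\delta_k + \sum_{l=0}^k \Prob{A>l}\Prob{M=k-l}.
\label{eqn:renewal}
\end{equation}
The sum on the right is $\Prob{M \leq k < M+A}$, which equals
$\Prob{M \leq k} - \Prob{M+A \leq k}$. Therefore
\begin{equation}
\Prob{M+A \leq k} = \Prob{M \leq k-1} + (1-a)\delta_k.
\label{eqn:cross}
\end{equation}
The cases $k \geq 1$ say exactly that $[M+A-1]^+$ has the same distribution
as $M$.

The second step is to add the run in progress. With $j$ counting its slots
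already passed and $i$ those remaining, define
\begin{equation}
\mu(k,i) = \pi_0 \sum_{j \geq 0} f_{i+j}\Prob{M+S_j=k}.
\label{eqn:mu}
\end{equation}
Summing over $i$ gives $\Prob{M+S_J=k}$, so $\mu$ is a probability
distribution. Also $\mu(k,0) = \pi_0\Prob{M+A=k}$.

Now start the chain from $\mu$ and make one move. By \eqref{eqn:moves}, phase
$i$ is entered either from phase $0$ or from phase $i+1$, and the latter move
adds one independent step to $S_j$. The new probability of $(k,i)$ is therefore
\begin{equation}
\pi_0 f_i \Prob{[M+A-1]^+=k}
+ \pi_0 \sum_{j \geq 0} f_{i+1+j}\Prob{M+S_{j+1}=k} = \mu(k,i).
\label{eqn:balance}
\end{equation}
The equality holds because the first term is, by \eqref{eqn:cross}, the term
$j=0$ of \eqref{eqn:mu}, and the sum supplies all the others. Hence $\mu$ is an
equilibrium, and by section \ref{sec:basic} it is the only one. In particular,
\begin{equation}
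Q \text{ has the same distribution as } M + S_J.
\label{eqn:decomp}
\end{equation}

\subsection{The boundary constant $b_0$}

The case $k=0$ of \eqref{eqn:cross} and equation \eqref{eqn:a} give
\begin{equation*}
b_0 := \Prob{Q=0, X=0} = \pi_0(1-a) = 1-\rho.
\end{equation*}
In \cite{clegg} this constant is described as a conditional probability. The
value found and used there is the joint probability above.

\subsection{Expected queue length and delay}

It remains to take the mean of \eqref{eqn:decomp}. Trial number $s$ takes place
with probability $a^{s-1}$. If it does, its mean contribution to $M$ is
$\sum_l l\,\Prob{A>l} = \E{A(A-1)}/2$. Summing over $s \geq 1$,
\begin{equation*}
\E{M} = \frac{\E{A(A-1)}}{2(1-a)} = \frac{\var{A}}{2(1-a)} - \frac{a}{2}.
\end{equation*}
From the definition of $\pi_j$,
\begin{equation*}
\E{S_J} = d\,\E{J} = \frac{d\,\E{F(F+1)}}{2(1+\of)}
= \frac{d\,\var{f}}{2(1+\of)} + \frac{a}{2}.
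\end{equation*}
Conditioning on $F$ gives $\var{A} = \of\,\var{g} + d^2\var{f}$, and so
\begin{equation*}
\E{Q} = \frac{\of\,\var{g} + d^2\var{f}}{2(1-a)} + \frac{d\,\var{f}}{2(1+\of)}.
\end{equation*}
Over the common denominator $2(1+\of)(1-a)$, the coefficient of $\var{g}$ is
$\of(1+\of)$ and that of $\var{f}$ is
\begin{equation*}
d^2(1+\of) + d(1-d\of) = d(d+1) = \og(\og-1).
\end{equation*}
With \eqref{eqn:a}, this proves \eqref{eqn:main}.

Every series above has non-negative terms and only finite quantities were
subtracted, so the calculation is valid in $[0,\infty]$. For $\og>1$ the expected
queue length is thus finite exactly when both variances are finite. For $\og=1$
the equilibrium queue is empty.

The delay follows by Little's argument \cite{little}, which is included to cover
the infinite case. A unit which arrives in slot $s$ and is served in slot $s+T$
is counted in exactly $T$ of the values $Q_t$. Over a cycle between visits to
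$(0,0)$, the total delay is therefore $\sum Q_t$, while the number of units is
$\sum Y_t$. By section \ref{sec:basic}, the means of these sums are the mean
cycle length multiplied by $\E{Q}$ and by $\og(1-\pi_0)=\rho$ respectively. By
the strong law for non-negative variables, the long-run mean delay per unit is
\begin{equation*}
\E{T} = \frac{\E{Q}}{\rho}
= \frac{\og(\og-1)\var{f} + \of(1+\of)\var{g}}{2(1+\of)^2\rho(1-\rho)}.
\end{equation*}

\subsection{The queue length distribution}

The generating function was not needed above, but it can be read off. Let
$0 \leq z < 1$, and put
\begin{equation*}
h(z) = \sum_{y \geq 1} g_y z^{y-1}, \qquad
D(z) = z - \E{z^A} = z - \sum_{i \geq 0} f_i h(z)^i.
\end{equation*}
The series $\sum_l \Prob{A>l}z^l$ equals $(1-\E{z^A})/(1-z) = 1 - D(z)/(z-1)$.
It is at most $a<1$, so $D(z) \neq 0$ and \eqref{eqn:renewal} gives
$\E{z^M} = (1-a)(z-1)/D(z)$. Since $\E{z^{S_j}} = h(z)^j$, equation
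\eqref{eqn:mu} becomes
\begin{equation*}
\sum_{k \geq 0} \Prob{Q=k,X=i}z^k
= \frac{b_0(z-1)}{D(z)}\sum_{j \geq 0} f_{i+j}h(z)^j.
\end{equation*}
Summing over $i$,
\begin{equation*}
\E{z^Q} = \frac{b_0N(z)}{D(z)}, \qquad
N(z) = (z-1)\sum_{i \geq 0} f_i\sum_{j=0}^i h(z)^j,
\end{equation*}
which is equation (4) of \cite{clegg}. Let $N_k$ and $D_k$ be the coefficients
of $z^k$ in $N$ and $D$, and note that $-D_0 = \Prob{A=0} \geq f_0 > 0$.
Comparing coefficients in $D(z)\E{z^Q} = b_0N(z)$ gives equation (11) of
\cite{clegg},
\begin{equation*}
\Prob{Q=k} = \frac{1}{D_0}\left[b_0N_k - \sum_{i=0}^{k-1}\Prob{Q=i}D_{k-i}\right].
\end{equation*}

There is also a more direct recursion. Convolve \eqref{eqn:renewal} with the
distribution of $S_J$, use \eqref{eqn:decomp} and move the term $l=0$ to the
left. The result is
\begin{equation}
\Prob{A=0}\Prob{Q=k} = (1-a)\Prob{S_J=k} + \sum_{l=1}^k \Prob{A>l}\Prob{Q=k-l}.
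\label{eqn:positive}
\end{equation}
All its terms are non-negative, so no cancellation occurs between them. This is
of interest because the previous recursion is reported in \cite{clegg} to return
negative probabilities through rounding. Recursions without subtraction are well
known for chains of M/G/1 type \cite{ramaswami}.

\subsection{A special case --- constant batch size}

If every batch has size $r>1$ then $\var{g}=0$, and \eqref{eqn:main} reduces to
\begin{equation*}
\E{Q} = \frac{r(r-1)\var{f}}{2(1+\of)(1+\of-r\of)}.
\end{equation*}
Here $A=(r-1)F$ and $S_J=(r-1)J$, so the coefficients of \eqref{eqn:positive}
require no convolutions. In particular $\Prob{Q=0} = (1-a)\pi_0/f_0 = b_0/f_0$.

\section{A numerical check}
\label{sec:test}

The following example tests both variance terms and can be worked by hand. Take
$f_0=3/4$, $f_1=1/4$ and $g_1=g_3=1/2$. Then $\of=1/4$, $\var{f}=3/16$, $\og=2$
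and $\var{g}=1$, so \eqref{eqn:main} gives $\E{Q}=11/30$.

Both $A$ and $S_J$ take only the values $0$ and $2$, with $\Prob{A=2}=1/8$ and
$\Prob{S_J=2}=1/10$. Equation \eqref{eqn:positive} gives
\begin{equation*}
\Prob{Q=0}=\frac{27}{35}, \quad \Prob{Q=1}=\frac{27}{245}, \quad
\Prob{Q=k}=\frac{29}{245}\cdot\frac{6}{7^{k-1}} \quad (k \geq 2).
\end{equation*}
These probabilities sum to one, and their mean is
$\frac{27}{245}+\frac{29}{245}\cdot\frac{13}{6}=\frac{11}{30}$.

\section{Conclusions}

For this on/off source, with finite means and utilisation below one, the
equilibrium queue is the sum of two independent parts. One is a geometric sum
left by the last {\em off\/} slot and the other is the growth since then. Two
identities verify this, and adding the means of the parts gives Clegg's formula
with no assumption on second moments. The expected delay, the generating
function and the recursions all follow from the same representation.

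\end{document}
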